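# Truthful RLHF without Payments: Dictatorship for Every α-Divergence except Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a single model is aligned with many labelers, each labeler can try to steer it by misreporting. Park et al. (2024) model this with labelers who report distributions over answers and judge the aggregate by an $\alpha$-divergence, and they obtain truthfulness by charging the labelers. We determine exactly when the charges can be dropped. For three or more answers and every $\alpha\neq1$, each truthful unanimous rule without payments is a dictatorship. This requires no continuity, anonymity or efficiency assumption, and it holds even when all opinions lie in an arbitrarily small ball. The case $\alpha=0$ is the KL-regularized RLHF objective. For $\alpha=1$, the cross-entropy loss, we construct truthful rules that take medians in coordinates attached to a labeled tree. For an odd number of labelers, we prove that these are the only truthful rules that are anonymous and respect majorities. The coordinates are Jacobi's elliptic coordinates and their degenerations.

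## 1 Introduction

Reinforcement learning from human feedback (RLHF) usually trains one model on feedback from people who disagree. A labeler who knows how the feedback is combined may exaggerate in order to pull the model toward her own view. Park et al. (2024) study this problem for feedback given as *probabilistic opinions*, that is, distributions over the answers to a question. They propose a one-parameter family of pooling rules. Each rule maximizes welfare for a matching $\alpha$-divergence, and Vickrey–Clarke–Groves (VCG) payments make it truthful.

Much real feedback comes from users who can be neither paid nor charged. This leaves two questions. The first (**Q1**) is **whether payments are necessary** if we accept any pooling rule that respects unanimous agreement and has no dictator. The second (**Q2**) is **which rules are available** when payments are unnecessary. Classical impossibility theorems answer neither question. Here a labeler's whole preference is determined by her favorite outcome, and on such narrow domains medians are often truthful.

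To answer (**Q1**), we prove that payments are necessary for every $\alpha\ne1$ (Theorem 1). This covers the reverse KL divergence, the Hellinger distance and both $\chi^2$-divergences. It also gives a Gibbard–Satterthwaite theorem for KL-regularized RLHF with bounded rewards (Corollary 1).

To answer (**Q2**), we introduce *tree medians*, which are truthful for $\alpha=1$ (Theorem 2), and characterize them axiomatically (Theorem 3). The two cases also differ in welfare. With $N$ labelers holding nearby opinions, a tree median has approximation ratio at most about $2$ for $\alpha=1$, while every truthful rule has ratio at least $N$ for every other $\alpha$ (Corollary 2).

### 1.1 Related Works

**Mechanism Design for RLHF.** Park et al. (2024), Sun et al. (2024) and Soumalias et al. (2024) obtain truthfulness through payments. Without payments, Kleine Buening et al. (2025) prove a factor-$N$ welfare loss for unregularized linear rewards by reduction to the theorem of Gibbard (1973) and Satterthwaite (1975). They also give an approximately truthful median method. Wojtowicz et al. (2026) give truthful voting-by-issues rules for linear utilities on a zonotope. Hao and Duan (2026) treat scalar feedback under Bayesian incentives.

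**Strategyproof Aggregation.** Medians are truthful on a line (Moulin, 1980) and, coordinatewise, for separable preferences (Border and Jordan, 1983). Domains containing all quadratic preferences force dictatorship (Zhou, 1991). For distributions, truthful rules are known for $\ell_1$ losses (Freeman et al., 2021), Leontief utilities (Brandt et al., 2024), and preferences over cumulative probabilities (Laraki and Varloot, 2021).

**Comparison with Recent Works.** The closest antecedents of Theorem 3 concern Euclidean distance. Kim and Roush (1984) characterize continuous anonymous truthful rules in the plane. Jia (2026) proves a rigidity theorem for anonymous unanimous rules in arbitrary dimension and derives continuity from unanimity. Gershkov et al. (2019) determine the norms and bases for which coordinatewise medians are truthful. These results do not transfer to divergences. Every $\alpha$-divergence agrees to second order with the same Euclidean loss, yet only one escapes dictatorship. Unlike the lower bound of Kleine Buening et al. (2025), Theorem 1 needs no strongly opposed preferences.

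Our proofs use the option-set method (Barberà and Peleg, 1990) and the usual induction on the number of agents (Sen, 2001). The idea of exploiting mixed derivatives of smooth truthful rules comes from Barberà et al. (1998). We add a smoothing argument that removes the smoothness assumption.

**Notation.** The answer set is $\mathcal A=[K]$ with $K\ge3$, and $n=K-1$. We write $\Delta$ for the probability simplex on $\mathcal A$ and $\Delta_+$ for its relative interior. Products, quotients, powers and logarithms of vectors are coordinatewise.

## 2 Preliminaries

**Probabilistic Opinions.** Labeler $i\in[N]$ holds an opinion $p_i$ from a set $\mathcal P\subseteq\Delta_+$. Her loss from an output $q\in\Delta$ is $D_\alpha(p_i,q)$, where
$$
D_\alpha(p,q)=\frac{1-\sum_a p_a^\alpha q_a^{1-\alpha}}{\alpha(1-\alpha)}\quad(\alpha\ne0,1),\qquad D_0(p,q)=\mathrm{KL}(q\|p),\qquad D_1(p,q)=\mathrm{KL}(p\|q).
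$$
Up to normalization, these are the distances of Park et al. (2024). The total loss is minimized by their pool $q\propto(\sum_ip_i^\alpha)^{1/\alpha}$, read as the geometric mean for $\alpha=0$.

**Definition 1 (Properties of Pooling Rules).** A rule $F:\mathcal P^N\to\Delta$ is

- *truthful* if $D_\alpha(p_i,F(p_i,p_{-i}))\le D_\alpha(p_i,F(p_i',p_{-i}))$ for all $i,p_i,p_i',p_{-i}$;
- *unanimous* if $F(p,\dots,p)=p$ for all $p$;
- *majority-consistent* if it outputs $p$ whenever more than $N/2$ labelers report $p$;
- *anonymous* if it is invariant under permutations of the labelers;
- *dictatorial* if there is an $i$ such that it always outputs $p_i$.

Truthfulness is dominant-strategy incentive compatibility with zero payments. It is unchanged if $D_\alpha$ is replaced by an increasing function of it, such as the Rényi divergence.

## 3 Impossibility of Truthful Aggregation without Payments

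We defer the proof of the following theorem to Appendices C and D.

**Theorem 1 (Dictatorship).** *Let $\alpha\in\mathbb R\setminus\{1\}$ and $N\ge2$, and let $\mathcal P$ be any nonempty connected open subset of $\Delta_+$. Every truthful unanimous rule $F:\mathcal P^N\to\Delta$ is dictatorial.*

**Corollary 1 (KL-Regularized RLHF).** *Fix $\pi_{\rm ref}\in\Delta_+$ and $\beta,R_{\max}>0$. Each labeler reports a reward vector $r_i\in(-R_{\max},R_{\max})^K$, normalized to sum to zero, and values a policy $q$ at $\langle r_i,q\rangle-\beta\,\mathrm{KL}(q\|\pi_{\rm ref})$. Suppose a truthful mechanism without payments returns the optimal policy whenever all reports agree. Then it always returns the optimal policy of one fixed labeler.*

*Proof.* Let $p_i\propto\pi_{\rm ref}\,e^{r_i/\beta}$. The value of $q$ is a constant minus $\beta D_0(p_i,q)$. The map $r_i\mapsto p_i$ is a bijection onto a connected open set, so Theorem 1 applies. ∎

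**Remark 1 (Necessity of the Assumptions).** For $K=2$, the median is truthful for every $\alpha$. Without unanimity, a majority vote between two fixed outputs is truthful.

**Remark 2 (Proof Idea).** In suitable coordinates, labelers have linear utilities over a convex hypersurface of outputs. We show that every truthful unanimous two-labeler rule is locally Lipschitz and satisfies an exact parallelogram identity. If neither labeler dictates, this identity forces the second fundamental form of the hypersurface, evaluated on some fixed vector $d$, to be affine along a line of types $z$. For $\alpha\neq 0$ and $\gamma=1/\alpha$, this quantity is proportional to $\|z\|_\gamma^{\gamma-1}\sum_az_a^{2-\gamma}d_a^2$. It can be affine along a line only when $\gamma=1$.

## 4 Truthful Aggregation under Cross-Entropy

In this section $\alpha=1$ and $\mathcal P=\Delta_+$, so labeler $i$ maximizes $\sum_ap_i(a)\log q_a$.

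### 4.1 Algorithm

**Definition 2 (Tree Coordinates).** A *labeled tree* is a rooted tree with leaf set $\mathcal A$. We identify each node with the set of leaves below it. Each internal node $B$ has $k_B\ge2$ children $B_1,\dots,B_{k_B}$, carrying real labels $t_1<\dots<t_{k_B}$. For $p\in\Delta_+$ and $j<k_B$, the coordinate $s_{B,j}(p)$ is the solution $s\in(t_j,t_{j+1})$ of
$$
\sum_{l=1}^{k_B}\frac{p(B_l)}{t_l-s}=0. \tag{1}
$$

The left side of (1) increases from $-\infty$ to $+\infty$ on this interval, so the solution is unique. There are $\sum_B(k_B-1)=n$ coordinates in total.

> **Algorithm 1: Tree Median**
>
> **Input:** a labeled tree fixed in advance, and reports $p_1,\dots,p_N$.
>
> 1. For each $(B,j)$, let $s_{B,j}$ be the $\lceil N/2\rceil$-th smallest of $s_{B,j}(p_1),\dots,s_{B,j}(p_N)$.
> 2. At each internal node $B$, set
> $$q(B_l\mid B)=\frac{\prod_{j}(t_l-s_{B,j})}{\prod_{l'\ne l}(t_l-t_{l'})}. \tag{2}$$
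>
> **Output:** the distribution $q$ with these conditional probabilities.

**Remark 3 (Examples).** On a binary tree, the rule takes the median conditional probability at every node. If answers are bit strings, its output can therefore be sampled one bit at a time.

Nodes with more children give further rules. For three answers with labels $-1,0,1$, the coordinates satisfy $-1<s_1<0<s_2<1$ and
$$p=\Big(\tfrac{(1+s_1)(1+s_2)}2,\ -s_1s_2,\ \tfrac{(1-s_1)(1-s_2)}2\Big).$$
The coordinates themselves are classical. Under $p\mapsto\sqrt p$, a tree with one internal node gives Jacobi's elliptic coordinates on the sphere. General trees give the separation coordinates classified by Kalnins and Miller (1986); see also Schöbel and Veselov (2015). Our proofs do not use that classification.

### 4.2 Results and Analyses

We defer the proofs of this subsection to Appendix E.

**Theorem 2 (Truthfulness of Tree Medians).** *For every $N$ and every labeled tree, Algorithm 1 is well defined, truthful, anonymous and majority-consistent.*

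Thus, for $N\ge2$, a truthful, unanimous and non-dictatorial rule exists **if and only if $\alpha=1$**.

**Theorem 3 (Characterization).** *Let $N\ge3$ be odd. A rule $F:\Delta_+^N\to\Delta$ is truthful for $D_1$, anonymous and majority-consistent if and only if it is the tree median of some labeled tree.*

A rule has *approximation ratio* $\lambda$ on a set of profiles if $\sum_iD_\alpha(p_i,F)\le\lambda\min_q\sum_iD_\alpha(p_i,q)$ on each of them. With VCG payments, ratio $1$ is attainable.

**Corollary 2 (Welfare without Payments).** *(i) For $\alpha\ne1$ and $\mathcal P$ as in Theorem 1, no truthful rule has ratio below $N$ on $\mathcal P^N$. (ii) For $\alpha=1$, the median of any binary tree has ratio $2\rho^3$ on profiles satisfying $p_i(a)\le\rho\,p_{i'}(a)$ for all $i,i',a$. This bound is independent of $N$ and $K$.*

# Supplementary Materials

## A Limitations

We consider one question and exact dominant-strategy incentives. The output is a distribution over answers, but it is a deterministic function of the reports. Lotteries over pooled distributions are not covered. For $\alpha=1$, we do not classify rules that violate anonymity or majority consistency, or rules for even $N$.

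## B Deferred Definitions

**Linear Form of the Preferences.** Define a type vector $u(p)$ and an output vector $x(q)$ in $\mathbb R^K$ as follows, where $H$ is the entropy.

| | $u(p)$ | $x(q)$ |
|---|---|---|
| $\alpha\ne0,1$ | $p^\alpha$ | $q^{1-\alpha}/(\alpha(1-\alpha))$ |
| $\alpha=1$ | $p$ | $\log q$ |
| $\alpha=0$ | $(\log\frac{p_1}{p_K},\dots,\log\frac{p_{n}}{p_K},1)$ | $(q_1,\dots,q_{n},H(q))$ |

Then $-D_\alpha(p,q)$ equals $\langle u(p),x(q)\rangle$ plus a term independent of $q$. Rescale $u(p)$ to lie in the convex set $X$, where $X=\Delta_+$ for $\alpha\ne0$ and $X=\mathbb R^n\times\{1\}$ for $\alpha=0$. This gives a diffeomorphism $\Delta_+\to X$, through which we identify both opinions and interior outputs with points of $X$. **All segments and differences below are taken in $X$.** Let $V$ be the $n$-dimensional space of directions of $X$, and write $f=x\circ F$.

Extend $x$ to the open cone over $X$ by making it constant on rays. Set $h(u)=\langle u,x(u)\rangle=\max_q\langle u,x(q)\rangle$. This function is smooth and convex, with $\nabla h=x$. Since $x$ embeds $X$, the Hessian $g_u=\nabla^2h(u)$ has kernel exactly $\mathbb Ru$. Hence $g_u$ is an inner product on $V$, and $u$ is normal to the hypersurface $x(X)$ at $x(u)$.

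The loss $\ell(u,z)=h(u)-\langle u,x(z)\rangle$ is $D_\alpha$ times a positive continuous function of $u$. It is also the Bregman divergence of $h$, so
$$
\ell(u,z)\asymp|u-z|^2\asymp|x(u)-x(z)|^2\quad\text{on compact subsets of }X^2. \tag{3}
$$
Moreover, $D_\alpha$ is lower semicontinuous on $\Delta_+\times\Delta$ and vanishes only on the diagonal. So, for arbitrary outputs $z_k$,
$$
u_k\to u\in X\ \text{ and }\ \ell(u_k,z_k)\to0\quad\Longrightarrow\quad z_k\to u. \tag{4}
$$

For $\alpha\ge1$, boundary outputs have infinite loss for every type, and a truthful unanimous rule never produces them. To see this, start from a unanimous profile and change one report at a time. The labeler who changes can always return to the previous, interior, output.

**Lemma 1 (Standard Facts).** *Let $F$ be truthful and unanimous.*

*(a) If the output is $z\in X$, it remains $z$ when a report $u$ is replaced by an admissible $u'\in[u,z]$.*

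*(b) If blocks of labelers are made to report identically, the induced rule on blocks is truthful.*

*(c) On the cone over a convex domain, $u_i\mapsto\langle u_i,f(u_i,u_{-i})\rangle$ is convex, with subgradient $f$.*

*Proof.* (a) Suppose the new output is $z'\ne z$. Type $u$ weakly prefers $z$ to $z'$, and type $z$ strictly prefers it. By linearity $u'$ strictly prefers it, and so gains by reporting $u$. (b) Move the members of a block to their common true type one at a time. Each move weakly benefits that type. (c) The function equals $\max_{u'}\langle u_i,f(u',u_{-i})\rangle$. ∎

## C Structure of Two-Labeler Rules

In this appendix $\alpha$ is arbitrary, $W\subseteq X$ is open and convex, and $F:W^2\to X$ is truthful and unanimous.

**Lemma 2 (Regularity and the Parallelogram Identity).** *The map $f$ is locally Lipschitz, with local constants that do not depend on $F$. For all $u,v\in W$ and $z\in[u,v]$,*
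$$f(u,v)+x(z)=f(u,z)+f(z,v), \tag{5}$$
$$g_z\big(F(u,z)-z,\ F(z,v)-z\big)=0. \tag{6}$$

*Proof.* Extend $f$ to the cone over $W$, constant on rays in each argument.

**Step 1: Preliminary regularity.** Labeler 1 can copy labeler 2, so $\ell(u,F(u,v))\le\ell(u,v)$. By (4), $f$ is continuous at the diagonal. It is also locally bounded. For $\alpha<1$ all output vectors are bounded. For $\alpha\ge1$ their coordinates are nonpositive, so the loss bound suffices.

By Lemma 1(c), each $f(u,\cdot)$ is continuous almost everywhere. Thus $U(u,v)=\langle u,f(u,v)\rangle$ is continuous in $u$ and measurable in $v$, hence jointly measurable. The set where $U$ is not differentiable in $u$ is measurable with null sections, and off this set $f=\nabla_uU$. So $f$ is Lebesgue measurable.

**Step 2: Smoothing that preserves truthfulness.** Fix a convex open $W'$ with compact closure in $W$. Let $\chi_\epsilon$ be a smooth probability density on the $K\times K$ matrices within distance $\epsilon$ of the identity. On the cone over $W'$, define
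$$
f_\epsilon(u,v)=\int M^\top f(Mu,Mv)\,\chi_\epsilon(M)\,dM,\qquad x_\epsilon(u)=f_\epsilon(u,u).
$$
The map $x_\epsilon$ is smooth, $\partial x_\epsilon\to g$ locally uniformly, and $f_\epsilon$ is continuous at the diagonal. Also $f_\epsilon$ is smooth wherever $u,v$ are linearly independent. Indeed, complete $u,v$ locally to the columns of an invertible matrix $A$ and substitute $M'=MA$. This moves all dependence on $(u,v)$ into smooth factors.

Since $\langle u,M^\top y\rangle=\langle Mu,y\rangle$, the map $f_\epsilon$ satisfies both labelers' truthfulness inequalities. As in Lemma 1(c), it is the gradient of a convex function in each argument. So $P=\partial_uf_\epsilon$ and $Q=\partial_vf_\epsilon$ are symmetric and positive semidefinite.

**Step 3: Mixed derivatives.** The tensor $T_{ijk}=\partial_{u_i}\partial_{v_j}(f_\epsilon)_k$ is symmetric in $(i,k)$ and in $(j,k)$, so it is totally symmetric. Constancy on rays gives $T(u,\cdot,\cdot)=0$ and $T(\cdot,v,\cdot)=0$. Hence $T$ vanishes when any slot is filled with $v-u$.

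Put $z_t=u+t(v-u)$. Then $\partial_s\partial_tf_\epsilon(z_s,z_t)=0$ for $s<t$. Integrating, and using continuity at the diagonal, we obtain for $z\in(u,v)$
$$
f_\epsilon(u,v)+x_\epsilon(z)=f_\epsilon(u,z)+f_\epsilon(z,v). \tag{7}
$$
The same property of $T$ gives $P(u,v)=P(u,z)$ and $Q(u,v)=Q(z,v)$. Differentiate (7) under a common translation of $u,z,v$ and cancel these terms:
$$
Q(u,z)+P(z,v)=\partial x_\epsilon(z). \tag{8}
$$

**Step 4: Passing to the limit.** Every segment in $W'$ can be prolonged, and both summands in (8) are positive semidefinite. So $P$ and $Q$ are bounded in terms of $g$ alone, and the maps $f_\epsilon$ are uniformly Lipschitz on $W'\times W'$. They converge to $f$ in $L^1_{\rm loc}$. Hence they converge locally uniformly to a Lipschitz map $\tilde f$ that equals $f$ almost everywhere.

A convex function whose gradient agrees almost everywhere with a continuous map is $C^1$. Therefore $f(\cdot,v)=\tilde f(\cdot,v)$ everywhere, for almost every $v$. Applying the same fact to $f(u,\cdot)$ for each $u$ gives $f=\tilde f$. Now (7) yields (5).

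Fix $s,t>0$ and write $u=z-sw$ and $v=z+tw$. Taking weak limits in (8) gives $Q(u,z)+P(z,v)=g_z$ for almost every $(z,w)$, where $P,Q$ now denote the symmetric partial derivatives of $f$. Since $f$ takes values in $x(X)$, whose normal at $f$ is $F$, we have $Q(u,z)F(u,z)=0$ and $P(z,v)F(z,v)=0$. Hence $g_z(F(u,z),F(z,v))=0$ almost everywhere, and everywhere by continuity. As $g_zz=0$, this is (6). ∎

For $u,z\in W$, write $u\to_iz$ if the output is $z$ when labeler $i$ reports $u$ and the other labeler reports $z$.

**Lemma 3 (Geometry of Option Sets).** *Let $\{i,j\}=\{1,2\}$.*

*(a) If $u\to_iz$ and the points $u,u',z',z$ lie in this order on a segment, then $u'\to_iz'$.*

*(b) If $u\to_iz$, then $u'\to_iz$ for every $u'\in W$ on the ray from $z$ through $u$.*

*(c) $u\to_iz$ holds if and only if $g_z(u-z,y-z)\le0$ for all $y$ with $z\to_jy$.*

*(d) If $z\to_iy$ and $z\to_jy'$, then $g_z(y-z,y'-z)\ge0$.*

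*(e) If $W=X$, then $\to_i$ is transitive.*

*Proof.* Take $i=1$. Below, $c_0$ and $C_0$ denote positive constants.

(a) Lemma 1(a) gives $F(z',z)=z$, so (5) gives $F(u,z')=z'$. Apply Lemma 1(a) again.

(b) Assume $u\neq z$. By continuity and (a), it suffices to treat $u'=u+t(u-z)$ for small $t>0$. By (5),
$$\delta:=f(u',z)-x(z)=f(u',u)-x(u).$$
Truthfulness and (3) give
$$0\le\langle u',\delta\rangle=(1+t)\langle u,\delta\rangle-t\langle z,\delta\rangle\le(-c_0+tC_0)|\delta|^2.$$
Hence $\delta=0$ for small $t$.

(c) Suppose $u\to_1z$ and $z\to_2y$. By (a), labeler 1 can obtain every point of $[z,y]$ against the report $z$. Type $u$ chooses $z$, and the first-order condition is the stated inequality.

Conversely, let $u_t=z+t(u-z)$ and $y=F(u_t,z)$. For small $t>0$ we have $y\in W$, and $z\to_2y$ by Lemma 1(a). Truthfulness and Taylor's formula give
$$0\le\langle u_t,x(y)-x(z)\rangle\le t\,g_z(u-z,y-z)+(-c_0+tC_0)|y-z|^2.$$
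So $y=z$ for small $t$, and (b) finishes the proof.

(d) By (b) and (a), $z+t(z-y)\to_1z$ for small $t>0$. Apply (c).

(e) Let $u\to_1z\to_1y$. Put $v_t=z+t(y-z)$, $y_t=F(u,v_t)$ and $\psi(t)=\ell(v_t,y_t)$. By Lemma 1(c) and continuity,
$$\psi'(t)=\langle y-z,x(v_t)-x(y_t)\rangle=-g_{v_t}(y-z,y_t-v_t)+O(|y_t-v_t|^2).$$
We have $v_t\to_1y$ and $v_t\to_2y_t$, so (d) and (3) give $\psi'\le C_0\psi$ on $[0,1)$. Since $\psi(0)=0$, Grönwall's inequality gives $\psi(1)=0$. Thus $u\to_1y$. ∎

## D Deferred Proofs in Section 3

For $d\perp z$, define $\mathrm{II}_z(d)=\langle e,d\rangle$, where $e$ is any solution of $g_ze=d$. The next lemma is the only place where $\alpha\ne1$ enters.

**Lemma 4 (Curvature Is Never Affine).** *Let $\alpha\ne1$, and let $d\neq0$ be orthogonal to every point of a nondegenerate segment in $X$. Then $z\mapsto\mathrm{II}_z(d)$ is not affine on that segment.*

*Proof.* First let $\alpha=0$, and write $z=(\theta_1,\dots,\theta_n,1)$ and $\theta_K=0$. On $X$ we have $h=\log\sum_ae^{\theta_a}$. With $\tilde d=(d_1,\dots,d_n,-\sum_{a\le n}d_a)\ne0$, inverting the Hessian gives
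$$\mathrm{II}_z(d)=\sum_a\tilde d_a^2/p_a=\sum_{a,a'}\tilde d_a^2\,e^{\theta_{a'}-\theta_a}.$$
This is strictly convex on every line.

Now let $\alpha\ne0$. Put $\gamma=1/\alpha$ and $\nu=(\sum_az_a^\gamma)^{1/\gamma}$, so that $h=\nu/(\alpha(1-\alpha))$. Since $d\perp z$, the vector $e=\alpha^2\nu^{\gamma-1}z^{2-\gamma}d$ solves $g_ze=d$. Hence
$$
\mathrm{II}_z(d)=\alpha^2\sum_ad_a^2\,\phi_a,\qquad\phi_a=\nu^{\gamma-1}z_a^{2-\gamma}. \tag{9}
$$
Differentiate along the direction $w$ of the segment. With $p=(z/\nu)^\gamma$, we have $\nu''/\nu=(\gamma-1)\mathrm{Var}_p(w/z)$, and therefore
$$
\frac{\phi_a''}{\phi_a}=(\gamma-1)^2\,\mathrm{Var}_p(w/z)+(\gamma-1)(\gamma-2)\Big(\frac{w_a}{z_a}-\frac{\nu'}{\nu}\Big)^2.
$$
The variance is positive, so (9) is strictly convex unless $1<\gamma<2$.

Finally let $1<\gamma<2$, and suppose (9) is affine on the segment. By analyticity it is affine on the whole chord of the simplex $X$. Write the chord as $z^0+tw$, with $z^0$ on the boundary and $t\downarrow0$. Separating the coordinates that vanish at $z^0$, we find that (9) is $\alpha^2$ times
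$$
\big(A(t)+\kappa_1t^\gamma\big)^{1-1/\gamma}\big(C(t)+\kappa_2t^{2-\gamma}\big).
$$
Here $A$ and $C$ are analytic at $0$, $A(0)>0$, $\kappa_1>0$ and $\kappa_2\ge0$. If $\kappa_2>0$, the first derivative is unbounded as $t\downarrow0$. If $\kappa_2=0$, then $C(0)>0$ and the second derivative is unbounded. Neither is possible for an affine function. ∎

**Lemma 5 (Option Sets Are Thick).** *In the setting of Appendix C, let $\alpha\ne1$ and $u\to_1v$ with $u\ne v$. Then the midpoint $o$ of $[u,v]$ is an interior point of $\{y:u\to_1y\}$.*

*Proof.* Otherwise there are points $o_k\to o$ with $e_k:=F(u,o_k)-o_k\ne0$. By Lemma 3(a) and continuity, $e_k\to0$. Pass to a subsequence with $e_k/|e_k|\to e$. Then $\delta_k=f(u,o_k)-x(o_k)$ satisfies $\delta_k/|e_k|\to d:=g_oe\ne0$.

Fix $z=o+t(o-u)$ with $t\in[0,1]$, and set $z_k=o_k+t(o_k-u)$. By Lemma 3(a) and continuity, both $y_k=F(o_k,z_k)$ and $y_k'=F(u,z_k)$ tend to $z$. We compute $\langle y_k,\delta_k\rangle$ in two ways.

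By (6), $\langle y_k,g_{o_k}e_k\rangle=0$. Hence $\langle z,d\rangle=0$, and Taylor's formula at $o_k$ gives
$$\langle y_k,\delta_k\rangle=\big(\tfrac12\nabla^3h(o)[z,e,e]+o(1)\big)|e_k|^2.$$
By (5), $\delta_k=x(y_k')-x(y_k)$. So $(y_k'-y_k)/|e_k|$ converges to a solution $e'$ of $g_ze'=d$, and
$$\langle y_k,\delta_k\rangle=-\ell(y_k,y_k')=\big(-\tfrac12\mathrm{II}_z(d)+o(1)\big)|e_k|^2.$$
Thus $\mathrm{II}_z(d)=-\nabla^3h(o)[z,e,e]$ for all $z\in[o,v]$. The right side is linear in $z$, contradicting Lemma 4. ∎

### Proof of Theorem 1

We begin with $N=2$. By (4), every point of $\mathcal P$ lies in open balls $W_1\subseteq W\subseteq\mathcal P$ with $F(W^2)\subseteq X$ and $F(W_1^2)\subseteq W$.

**Step 1: $F(u,v)\in[u,v]$ for $u,v\in W_1$.** Let $z\in[u,v]$, and suppose that both $y=F(u,z)$ and $y'=F(z,v)$ differ from $z$. By Lemma 1(a), $z\to_2y$ and $z\to_1y'$. By Lemma 3(d), the set $\{c:z\to_1c\}$ lies in the half-space $g_z(y-z,c-z)\ge0$. By (6), the midpoint of $[z,y']$ lies on the boundary of that half-space. This contradicts Lemma 5.

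The closed sets $\{z:F(u,z)=z\}\ni u$ and $\{z:F(z,v)=z\}\ni v$ therefore cover $[u,v]$. They must meet on the segment, and at a common point $z$, equation (5) gives $F(u,v)=z$.

**Step 2: One labeler dictates on $W_1$.** Suppose $F(u,v)$ lies strictly between $u$ and $v$ for some pair. By continuity this holds on an open set of pairs. At almost every such pair, the matrix $Q=\partial_vf$ satisfies $v^\top Q=0$ by truthfulness and $F(u,v)^\top Q=0$ by tangency. Hence $u^\top Q=0$.

So $\langle u,f(u,v)\rangle$ is locally independent of $v$, and so is its gradient $f(u,v)$ with respect to $u$. But since $n\ge2$, a fixed point other than $u$ cannot lie on $[u,v]$ for an open set of $v$. Thus $F(u,v)\in\{u,v\}$. The pairs of distinct points of $W_1$ form a connected set, so the same labeler always wins.

**Step 3: One labeler dictates on $\mathcal P$.** Overlapping balls have the same dictator. By connectedness it is the same everywhere, say labeler 1. Fix $v$ and let $Z=\{u\in\mathcal P:F(u,v)=u\}$, which contains $v$. For $u\in Z$ and any $u'$, truthfulness gives
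$$\ell(u',F(u',v))\le\ell(u',u).$$
This shows that $Z$ is closed. With (4), it also shows that $z=F(u',v)$ is near $u$ when $u'$ is. Then $F(u',z)=z$ by Lemma 1(a), and $F(u',z)=u'$ by Step 2. So $Z$ is open, and $Z=\mathcal P$.

**Step 4: Induction on $N$.** Let $N\ge3$, and merge labelers 1 and 2 into a block. By Lemma 1(b) and induction, the merged rule has a dictator.

Suppose the block dictates. Then each choice of $u_3,\dots,u_N$ leaves a truthful unanimous two-labeler rule, dictated by 1 or by 2. Assume the dictator changes from 1 to 2 when some labeler $j\ge3$ changes her report from $c$ to $c'$. At $u_2=c\ne u_1$, labeler $j$ of type $c$ then gains by lying. So the dictator never changes.

Suppose instead that some $j\ge3$ dictates, and fix $u_3,\dots,u_N$. Truthfulness for labelers 1 and 2, respectively, gives
$$
\langle u_1,x(u_j)\rangle=\langle u_1,f(u_2,u_2)\rangle\le\langle u_1,f(u_1,u_2)\rangle\le\langle u_1,f(u_1,u_1)\rangle=\langle u_1,x(u_j)\rangle.
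$$
Equality holds for all $u_1$. By Lemma 1(c), applied on a ball, $f(u_1,u_2)=x(u_j)$. So $j$ dictates $F$. ∎

## E Deferred Proofs in Section 4

For $\alpha=1$ we have $X=\Delta_+$ with its usual coordinates, and $g_z(b,w)=\sum_ab_aw_a/z_a$ on $V$.

### E.1 Proof of Theorem 2

At a node $B$, comparing roots and leading coefficients gives
$$
\sum_l\frac{q(B_l\mid B)}{s-t_l}=\frac{\prod_j(s-s_{B,j}(q))}{\prod_l(s-t_l)}.
$$
Taking residues gives (2). Conversely, for any $s_{B,j}\in(t_j,t_{j+1})$, the numbers (2) are positive by interlacing. They are the residues of the right side, so they sum to $1$. The coordinates therefore map $\Delta_+$ bijectively onto an open box, and the algorithm is well defined. It is clearly anonymous and majority-consistent.

By (2), up to a term independent of $q$,
$$
\sum_ap_a\log q_a=\sum_{B,j}\ \sum_lp(B_l)\log|t_l-s_{B,j}(q)|.
$$
The $(B,j)$ term depends only on $s_{B,j}(q)$. It is strictly concave on $(t_j,t_{j+1})$, and by (1) it peaks at $s_{B,j}(p)$. A misreport can only move an order statistic further from the true value, on the same side. So it weakly lowers every term. ∎

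We record a consequence for later use. Let $\xi^q_{B,j}\in\mathbb R^K$ equal $1/(t_l-s_{B,j}(q))$ on $B_l$ and $0$ outside $B$. By (1), the level set of $s_{B,j}$ through $q$ is the hyperplane $\langle\xi_{B,j}^q,\cdot\rangle=0$. By (2), $q$ is affine in each single coordinate, with $\partial q/\partial s_{B,j}=-q\,\xi^q_{B,j}$. So **coordinate curves are straight lines, and they cross the corresponding level hyperplanes $g$-orthogonally**.

### E.2 Recognizing Tree Coordinates

**Lemma 6.** *Let $z\in\Delta_+$, and let $\xi_1,\dots,\xi_n$ be a basis of $z^\perp$ with $\xi_i\xi_j\in\mathrm{span}(\xi_i,\xi_j)$ for all $i\ne j$. Up to scaling, these are the vectors $\xi^z_{B,j}$ of some labeled tree.*

*Proof.* Every basis vector takes both signs. For two of them, write $\xi\eta=\lambda\xi+\mu\eta$. There are three cases.

- If $\lambda=\mu=0$, the supports are disjoint.
- If $\lambda\ne0=\mu$, the support of $\xi$ lies in the level set $\{\eta=\lambda\}$. The case $\mu\ne0=\lambda$ is symmetric.
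- If $\lambda\mu\ne0$, the supports coincide, and $\lambda/\eta+\mu/\xi=1$ on them.

So for each support $B$ there is a function $t$ on $B$ such that every basis vector with support $B$ is a multiple of $1/(t-s)$ for some $s$. Call the level sets of $t$ the *blocks* of $B$. Every support strictly inside $B$ lies in one block.

Consider the family consisting of $\mathcal A$, the singletons, the supports and their blocks. Any two members are nested or disjoint, so the family is a tree. The children of a support are its blocks, which we label by $t$. Since $\xi\perp z$, the basis vectors with support $B$ give distinct roots $s$ of (1) for $p=z$. So there are at most $k_B-1$ of them. There are $n$ basis vectors, and $\sum_B(k_B-1)=n$ over all internal nodes. Hence every internal node is a support and every root occurs. ∎

### E.3 Proof of Theorem 3

One direction is Theorem 2. For the other, write $N=2m+1$. Let $G(u,v,c)$ be the output when $m$ labelers report $u$, another $m$ report $v$, and one reports $c$. The rule $G$ is truthful and symmetric in $u,v$, and it returns any value shared by two arguments. Fixing one argument therefore leaves a truthful unanimous two-labeler rule on $X$, to which Lemmas 2 and 3 apply. The uniform constants in Lemma 2 make $G$ jointly continuous.

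Define
$$I(u,v)=\{z:G(u,v,z)=z\},\qquad J(u,c)=\{z:G(z,u,c)=z\}.$$
By Lemma 1(a), these are the ranges of $G(u,v,\cdot)$ and $G(\cdot,u,c)$. They satisfy
$$[u,v]\subseteq I(u,v)=I(v,u)\subseteq J(u,v).$$
The first inclusion is Lemma 3(a). For the second, move $m-1$ of the reports $v$ to the output and use anonymity.

**Step 1: Tangent cones.** Fix $z$. Orthogonality and polar cones $\Gamma^\circ$ refer to $g_z$. By Lemma 3(b), whether $z\in J(u,c)$ depends only on the rays of $b=u-z$ and $w=c-z$. This defines a closed relation $R\subseteq V^2$.

Let $\Phi(w)$ and $\Theta(b)$ be the closed convex cones generated by $J(z,c)-z$ and $I(z,u)-z$. Apply Lemma 3(c), first with $c$ fixed and then with $u$ fixed:
$$
(b,w)\in R\iff b\in\Phi(w)^\circ\iff w\in\Theta(b)^\circ. \tag{10}
$$
In particular, the cones depend only on the rays of their arguments. They have three properties.

- **(P1)** $w\in\Theta(w)\subseteq\Phi(w)$. This follows from the inclusions above.
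- **(P2)** Any two vectors of $\Phi(w)$ have nonnegative inner product. This is Lemma 3(d) for the symmetric rule $G(\cdot,\cdot,c)$. So $\Phi(w)$ and $\Theta(w)$ contain no line, and their polars have nonempty interior.
- **(P3)** If $w'\in\Phi(w)$, then $\Phi(w')\subseteq\Phi(w)$.

To prove (P3), let $b\in\Phi(w)^\circ$ and $y\in J(z,c)$. Lemma 3(e) for $G(\cdot,z,\cdot)$ gives $J(z,y)\subseteq J(z,c)$. By (10), $y-z\in\Theta(b)^\circ$. Hence $w'\in\Phi(w)\subseteq\Theta(b)^\circ$, and (10) gives $b\in\Phi(w')^\circ$.

**Step 2: Self-dual chambers at generic points.** Let $\mathcal Q\subseteq X$ be countable and dense. Call $z$ *generic* if it lies on the boundary of none of the closed sets $J(u,c)$ with $u,c\in\mathcal Q$. By Baire's theorem, generic points are dense. Fix one, and call the cones $\Phi(c-z)$ with $c\in\mathcal Q$ *chambers*.

Every chamber $\Gamma=\Phi(c-z)$ is self-dual, meaning $\Gamma=-\Gamma^\circ$. The inclusion $\subseteq$ is (P2). For the converse, take $u\in\mathcal Q$ with $u-z\in\Gamma^\circ$. Then $z$ lies in $J(u,c)$, hence in its interior. So $z+t(z-u)\in J(u,c)$ for small $t>0$. By Lemma 1(a) this point also lies in $J(z,c)$, which gives $z-u\in\Gamma$. Such vectors $u-z$ generate $\Gamma^\circ$ as a closed cone, so $-\Gamma^\circ\subseteq\Gamma$.

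Nested self-dual cones are equal. By (P3) and the density of $\mathcal Q$, distinct chambers therefore have disjoint interiors.

There are finitely many chambers. Every vector is the sum of its projections onto $\Gamma$ and $\Gamma^\circ=-\Gamma$. So the unit ball $\mathbb B$ lies in $C-C$ for $C=\Gamma\cap\mathbb B$. The inequality $\mathrm{vol}(C-C)\le\binom{2n}{n}\mathrm{vol}(C)$ for convex bodies (Rogers and Shephard, 1957) then bounds $\mathrm{vol}(C)$ below uniformly. The union of the chambers is now closed, and dense by (P1), so it is $V$.

The negative of a chamber $\Gamma$ is also a chamber. Take $b\in\mathcal Q-z$ in the interior of $-\Gamma$, and let $w\in(\mathcal Q-z)\cap\Theta(b)^\circ$. By (10), the chamber $\Phi(w)$ contains $-b$, so it equals $\Gamma$, and $w\in\Gamma$. Thus $\Theta(b)^\circ\subseteq\Gamma$. This gives $-\Gamma\subseteq\Theta(b)\subseteq\Phi(b)$, and self-duality forces equality.

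**Step 3: Axes through generic points.** Call a chord $L$ of $X$ an *axis* if $I(u,v)\subseteq L$ for all $u,v\in L$. Let $z$ be generic, and let $e$ span an extreme ray of a chamber $\Gamma$. We show that the chord $L$ through $z$ in direction $e$ is an axis.

Let $w\in\Phi(e)$. By (P3), $w$ lies in every chamber that contains $e$. Only those chambers meet a small neighborhood of $e$. Fix a small $\epsilon>0$, and take $e'$ in the interior of $\Gamma$ close to $e$. A chamber containing $e'-\epsilon w$ contains $w$, hence $e'$, so it is $\Gamma$. Letting $e'\to e$ gives $e-\epsilon w\in\Gamma$. By extremality, $w$ is a multiple of $e$. The same argument applies to $-e$ and $-\Gamma$. By (P1), $I(z,u)\subseteq L$ for every $u\in L$.

Now let $u,v\in L$. If $u\in[z,v]$, Lemma 3(e) for $G(\cdot,v,\cdot)$ gives $I(u,v)\subseteq I(z,v)\subseteq L$. The case $v\in[z,u]$ is symmetric. If $z\in[u,v]$, then $G(u,z,c)$ and $G(z,v,c)$ both lie on $L$. By (6) one of them is $z$, and by (5) $G(u,v,c)$ is the other. So $L$ is an axis.

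Extreme rays of a chamber span $V$. Hence at least $n$ axes pass through each generic point.

**Step 4: An orthogonal frame at every point.** Let $z$ be arbitrary, and let an axis $L$ pass through $z$ in direction $e$. We claim that
$$
g_z(w,e)>0\ \Longrightarrow\ e\in\Phi(w). \tag{11}
$$
Put $u=z+\epsilon e$, $c=z+\epsilon w$ and $y=G(z,u,c)\in L$. The utility of type $c$ is concave on $L$, with positive slope at $z$ in direction $e$. She can obtain all of $[z,u]$, so $y-z$ is a positive multiple of $e$. Since $y\in J(z,c)$, this proves (11).

If two distinct axes through $z$ have directions $e,e'$, then for either sign we can choose $w$ with $g_z(w,e)>0$ and $g_z(w,\pm e')>0$. By (11) and (P2), $e$ and $e'$ are orthogonal. Limits of axes are axes, by continuity. So exactly $n$ axes pass through every $z$, with orthogonal directions $e_1,\dots,e_n$.

Use these directions as a basis, and let $O(w)$ be the cone generated by the vectors $w_je_j$. By (11), $\Phi(w)\supseteq O(w)$. If no $w_j$ vanishes, (P2) forces equality. Since $R$ is closed, (10) now gives
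$$
R=\{(b,w):b_jw_j\le0\text{ for all }j\},\qquad\Theta(w)=\Phi(w)=O(w). \tag{12}
$$

**Step 5: The frames come from a tree.** A *wall at $z$* is a hyperplane through $z$ spanned by $n-1$ of its axes. Let $u\in X$ lie on a wall $\Pi$ at $z$, with $u-z$ having exactly one zero coordinate. By (12) at $z$, the affine hull of $I(z,u)$ is $\Pi$. By (12) at $u$, the affine hull of the same set $I(u,z)$ is spanned by axes through $u$. So $\Pi$ is a wall at $u$. Taking limits, a wall is a wall at each of its points in $X$.

Fix $z$ and put $\xi_j=e_j/z$. These vectors form a basis of $z^\perp$, and the walls at $z$ are the hyperplanes $\langle\xi_j,\cdot\rangle=0$. At a point $u\in X$ on walls $i\neq j$, the normals $u\xi_i$ and $u\xi_j$ are $g_u$-orthogonal. That is, $\langle u,\xi_i\xi_j\rangle=0$. Such points $u$ span $\{\xi_i,\xi_j\}^\perp$, so $\xi_i\xi_j\in\mathrm{span}(\xi_i,\xi_j)$.

By Lemma 6, the axes through $z$ are the coordinate lines of a labeled tree. Every level hyperplane of a tree coordinate crosses the corresponding axis orthogonally (Appendix E.1). It is therefore a wall at the crossing point, and hence at all of its points. So at every point of $X$, the walls are exactly the $n$ level hyperplanes of this tree.

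**Step 6: The rule is the median.** Suppose $z=F(u_1,\dots,u_N)$ is not the tree median. Then $m+1$ reports, say $u_1,\dots,u_{m+1}$, lie strictly on one side of a wall at $z$. Equivalently, $g_z(u_i-z,e)>0$ for $i\le m+1$ and some axis direction $e$. Choose $y=z+\epsilon e$ so close to $z$ that the utilities of these labelers strictly increase along $[z,y]$.

By (12) at $z$, the set $J(z,y)$ lies on the axis. By (12) at each of its points, it lies in $[z,y]$.

For $0\le r\le m+1$, let $y_r$ be the output at the profile
$$(u_1,\dots,u_r,\underbrace{y,\dots,y}_{m+1-r},\underbrace{z,\dots,z}_m).$$
Majority consistency gives $y_0=y$. Suppose $1\le r\le m$ and $y_{r-1}=y$. Moving the first $m$ reports to $y_r$ shows that $y_r\in J(z,y)\subseteq[z,y]$. Labeler $r$ can obtain $y$, her unique favorite point of this segment, so $y_r=y$. Hence $y_m=y$.

But $y_{m+1}=z$ by Lemma 1(a). So labeler $m+1$ gains by reporting $y$, a contradiction. ∎

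### E.4 Proof of Corollary 2

(i) A finite ratio forces unanimity, so the rule is dictatorial. Here we use the usual coordinates on $\Delta_+$. Let the dictator hold $p$ and all others hold $p+w$, with $w\to0$. Write $\sigma=\frac12\sum_aw_a^2/p_a$. The dictator's opinion has total loss $(N-1)\sigma(1+o(1))$. The mean opinion has total loss $\frac{N-1}N\sigma(1+o(1))$. The quotient tends to $N$.

(ii) By the chain rule,
$$\mathrm{KL}(p_i\|q)=\sum_Bp_i(B)\,\mathrm{kl}\big(\theta_i,q(B_1\mid B)\big),\qquad\theta_i=p_i(B_1\mid B),$$
where $\mathrm{kl}$ is the binary divergence. Fix $B$. The optimal output is the mean of the $p_i$. Its conditional probability and the median both lie in the interval spanned by the $\theta_i$.

On this interval the odds vary by a factor of at most $\rho^2$, and hence so does $\theta(1-\theta)$. Also, $\mathrm{kl}(\theta,\theta')=(\theta-\theta')^2/(2\zeta(1-\zeta))$ for some $\zeta$ between $\theta$ and $\theta'$. The weights $p_i(B)$ vary by a factor of at most $\rho$. Finally, a median is within one standard deviation of the mean, so
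$$\sum_i(\theta_i-\mathrm{med})^2\le2\min_\theta\sum_i(\theta_i-\theta)^2.$$
Multiplying the three factors and summing over $B$ gives the ratio $2\rho^3$. ∎
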